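\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\Delta_n}
\newcommand{\ul}{\lfloor t/\Delta_n\rfloor}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[Optimal rates for covariation in Hilbert space]{A resolvent criterion for optimal rates of covariation estimation in a Hilbert space setting}
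\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the integrated covariance operator of a stochastic evolution equation with known semigroup can be estimated from $n$ equidistant observations of its mild solution. The volatility has bounded fourth moments, mean-square H\"older exponent $\alpha$ and Favard regularity $\gamma<1/2$, all in the Hilbert--Schmidt norm. The semigroup-adjusted realised covariation of Benth, Schroers and Veraart then converges at rate $n^{-\gamma}$. For every $C_0$-semigroup with unbounded generator, and noise of dimension at least nine, we prove that a rate $n^{-r}$ with $\gamma<r<1/2$ is attainable uniformly over this class if and only if the resolvent is $O(|\omega|^{-\beta})$ along a vertical line, where $\beta=\max\{1-\gamma/(2r),\,2-2\gamma/r,\,1+r-\alpha\}$. The rate $n^{-\gamma}$ cannot be beaten unless the resolvent is $o(|\omega|^{-1/2})$. It is minimax optimal for the Heath--Jarrow--Morton--Musiela equation, even with constant volatility, whereas for analytic semigroups and $\alpha\geq1/2$ an explicit correction attains $n^{-\min(2\gamma,1/2)}$.
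\end{abstract}

\maketitle

\section{Introduction}

Realised covariation is the standard tool for recovering integrated covariances from high-frequency data. For continuous It\^o semimartingales in finite dimensions it converges at rate $n^{-1/2}$, see \cite{BNS2004} and \cite{JP2012}. Corresponding theories for real-valued volatilities in parabolic equations were developed by \cite{BT2020} and \cite{Chong2020}, among others.

The operator-valued problem was introduced by \cite{BSV2022}. In a separable Hilbert space $H$, consider the mild solution
\begin{equation}\label{eq:Y}
Y_t=\int_0^t\cS(t-s)\sigma_s\,dW_s,\qquad t\in[0,1],
\end{equation}
of $dY_t=AY_t\,dt+\sigma_t\,dW_t$, where $A$ generates a known $C_0$-semigroup $\cS$. The process is observed at the times $t_i=i\D$, $\D=1/n$. The integrated covariance $V_t=\int_0^t\sigma_s\sigma_s^*\,ds$ is estimated by the \emph{semigroup-adjusted realised covariation}
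\[
SARCV^n_t=\sum_{i=1}^{\ul}\big(Y_{t_i}-\cS(\D)Y_{t_{i-1}}\big)^{\otimes2}.
\]
Their Theorem 3.3 bounds the error in terms of the H\"older exponent $\alpha$ of $\sigma$ and of a sequence $b_n^{1/2}$, which measures how fast $\cS(x)\sigma_s$ approaches $\sigma_s$. The authors point out that the adjustment ties the speed of their estimator to this sequence. If $(I-\cS(x))\sigma_s$ is of order $x^\gamma$ with $\gamma<1/2$, the resulting term $n^{-\gamma}$ is larger than $n^{-1/2}$.

Later work has sharpened the analysis of this estimator. \citet[Theorem 3.7]{Schroers2024} obtains the rate $n^{-\gamma}$ without H\"older continuity in time. \cite{BSV2024} derive central limit theorems, and their Example 3.6 shows that, for a shift semigroup and any $\gamma<1/2$, the SARCV can fail to converge at rate $n^{-1/2}$. For self-adjoint generators, \cite{PS2025} study the unadjusted realised covariation and show that its bias can decay arbitrarily slowly. These results concern particular estimators. Minimax lower bounds for abstract evolution equations were obtained by \cite{PR2025}, for drift parameters in normal generators under observation noise.

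Our aim is to decide, for each individual semigroup, whether any estimator improves on $n^{-\gamma}$, and by how much. Let $\cR_n$ be the minimax risk over the volatilities with bounded fourth moments, time regularity $\alpha\in(0,1]$ and spatial regularity $\gamma\in(0,1/2)$, all measured in the Hilbert--Schmidt norm. Let $\rho(\omega)$ be the norm of the resolvent of $A$ at $w+\ii\omega$, for a fixed large $w$. For unbounded $A$, noise of dimension at least nine and $\gamma<r<1/2$, we prove that
\[
\cR_n=O(n^{-r})\quad\Longleftrightarrow\quad\rho(\omega)=O(\omega^{-\beta(r)})\ \text{ as }\omega\to\infty,
\]
where
\begin{equation}\label{eq:beta}
\beta(r):=\max\Big\{1-\frac{\gamma}{2r},\ 2-\frac{2\gamma}{r},\ 1+r-\alpha\Big\}.
\end{equation}
At $r=\gamma$ the equivalence holds with $o$ in place of $O$. No normality or spectral representation of $A$ is assumed, and no logarithmic factor is lost.

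Hence the SARCV cannot be improved unless $\rho(\omega)=o(\omega^{-1/2})$. In particular, it is rate optimal for forward curve models, the leading example of \cite{BSV2022}. For parabolic equations with $\alpha\geq1/2$, on the other hand, the rate $n^{-1/2}$ is available from $\gamma=1/4$ onwards.

The mechanism behind the lower bounds is aliasing, which is classical for finite-dimensional linear systems, as is the recovery of the noise covariance from that of the sampled innovations; see \cite{Phillips1973} and \cite{HS1983}. The form of our criterion is modelled on the theorem of \cite{BT2010} on decay rates of semigroups, and we use its short-time counterpart due to \cite{Wakaiki2024}. We know of no earlier characterisation of rates for covariation estimation by the resolvent.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} contains the assumptions, the estimator and the main results. Section \ref{sec:appl} treats particular semigroups and volatility models. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:disc} discusses their scope. Two lemmas on semigroups are proved in the Appendix.

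\section{Notation and some preliminary results}\label{sec:prelim}

Let $H\neq\{0\}$ and $U$ be real separable Hilbert spaces with $\dim U\geq9$; this restriction is only used for the lower bounds. Let $W$ be a cylindrical Wiener process on $U$, let $\sigma$ be predictable with values in the Hilbert--Schmidt operators $L_{\HS}(U,H)$, and put $\Sigma_s=\sigma_s\sigma_s^*$. Thus our $\sigma$ is the $\sigma Q^{1/2}$ of \cite{BSV2022}. We write $x\otimes y=\langle x,\cdot\rangle y$ and $\|X\|_p=\EE[\|X\|^p]^{1/p}$, where the inner norm is the Hilbert--Schmidt norm if $X$ is an operator. The Burkholder--Davis--Gundy inequality \citep[Chapter 4]{DPZ2014} and Minkowski's inequality give
\begin{equation}\label{eq:BDG}
\Big\|\int\Phi_s\,dW_s\Big\|_4\leq C\Big(\int\|\Phi_s\|_4^2\,ds\Big)^{1/2}.
\end{equation}
Positive constants $c,C$ may change from line to line. They may depend on the semigroup and on the exponents, but not on $n$, $h$ or $\sigma$.

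\subsection{The semigroup and its resolvent}
Fix $M,w\geq1$ such that $\|\cS(t)\|_{\op}\leq Me^{(w-1)t}$. The semigroup $\cT(t)=e^{-wt}\cS(t)$ has generator $B=A-w$ and satisfies $\|\cT(t)\|_{\op}\leq Me^{-t}$. On the complexification of $H$, define
\[
\rho(\omega):=\|(w+\ii\omega-A)^{-1}\|_{\op},\qquad\omega\in\R.
\]
This function is even and bounded by $M$. Since $1/\rho(\omega)$ is the infimum of $\|(w+\ii\omega-A)y\|$ over unit vectors $y\in D(A)$, we have
\begin{equation}\label{eq:lip}
|1/\rho(\omega)-1/\rho(\omega')|\leq|\omega-\omega'|.
\end{equation}
In particular, $\rho(\omega)=o(\omega^{-1})$ is impossible. The extreme case $\rho(\omega)=O(\omega^{-1})$ characterises analytic semigroups \citep[Theorem II.4.6]{EN2000}. The order of $\rho$ does not depend on $w$.

On $L_{\HS}(H)$ we use the $C_0$-semigroups $\bS(t)X=\cS(t)X\cS(t)^*$ and $\bT(t)=e^{-2wt}\bS(t)$, and the averages $\bJ_h=h^{-1}\int_0^h\bT(u)\,du$. The semigroup law gives
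\begin{equation}\label{eq:swap}
(I-\bT(h))\int_0^\ell\bT(u)\,du=h\,\bJ_h(I-\bT(\ell)).
\end{equation}
If $X$ is a Hilbert--Schmidt operator into $H$, or a vector regarded as an operator from $\R$ to $H$, then adding and subtracting $\cT(h)XX^*$ shows that
\begin{equation}\label{eq:prod}
\|(I-\bT(h))(XX^*)\|_{\HS}\leq(1+M)\|X\|_{\HS}\|(I-\cT(h))X\|_{\op}.
\end{equation}

Decay of the resolvent makes the semigroup smoothing. When $\cT(u)H\subset D(A)$ for all $u>0$, we put
\[
d(u)=\sup_{s\geq u}\|B\cT(s)\|_{\op},\quad \mu_h(u)=\min\{1,h\,d(u)\},\quad\Gamma_p(h)=\int_0^\infty\mu_h(u)^p\,du.
\]

\begin{lemma}\label{lem:smooth}
Let $\rho(\omega)=O(\omega^{-\beta})$ with $1/2\leq\beta\leq1$. Then $\cT(u)H\subset D(A)$ and $d(u)\leq Cu^{-1/\beta}$ for $u>0$. As $h\downarrow0$,
\[
\Gamma_p(h)=O(h^{\min(p,\beta)})\quad(0<p\neq\beta),\qquad\Gamma_\beta(h)=O(h^\beta\log(1/h)).
\]
If $\rho(\omega)=o(\omega^{-\beta})$ and $p>\beta$, then $\Gamma_p(h)=o(h^\beta)$.
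\end{lemma}

The bound on $d$ is due to \citet[Theorem 2.3]{Wakaiki2024}. As we also need the last assertion, a proof is given in the Appendix.

\section{The optimal rate of convergence}\label{sec:main}

\subsection{Technical assumptions}
Throughout, $0<\alpha\leq1$ and $0<\gamma<1/2$.

\begin{assumption}\label{as:time}
$\|\sigma_t-\sigma_s\|_2\leq|t-s|^\alpha$ for all $s,t\in[0,1]$.
\end{assumption}

\begin{assumption}\label{as:mom}
$\|\sigma_s\|_4\leq1$ for all $s\in[0,1]$.
\end{assumption}

\begin{assumption}\label{as:space}
$\|(I-\cS(x))\sigma_s\|_4\leq x^\gamma$ for all $s,x\in[0,1]$.
\end{assumption}

By scaling, other constants on the right-hand sides lead to the same rates. The first two assumptions are those of \cite{BSV2022}, and $\sigma$ may depend on $W$. Their sequence $b_n$ equals $b(\D)$, where
\[
b(h)=\sup_{s\in[0,1]}\EE\Big[\sup_{x\leq h}\|(I-\cS(x))\sigma_s\|_{\op}^2\Big].
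\]
Assumption \ref{as:space} is a Favard condition of the same kind, but with the Hilbert--Schmidt norm and fourth moments. For deterministic volatility and finite-dimensional noise it is equivalent, up to constants, to $b_n\leq\D^{2\gamma}$.

An estimator $\widehat V$ is a measurable function of $Y_{t_1},\dots,Y_{t_n}$ with values in the c\`adl\`ag $L_{\HS}(H)$-valued paths. Its \emph{maximal risk} is
\[
\sup_\sigma\ \EE\Big[\sup_{t\in[0,1]}\|\widehat V_t-V_t\|_{\HS}\Big],
\]
where $\sigma$ runs through all processes, on any stochastic basis, that satisfy Assumptions \ref{as:time}--\ref{as:space}. The \emph{minimax risk} $\cR_n$ is the infimum of the maximal risk over all estimators, which may depend on $\cS$, $\alpha$ and $\gamma$.

\subsection{The main result}
Recall $\beta(r)$ from \eqref{eq:beta}, and note that $\beta(\gamma)=\max\{1/2,\,1+\gamma-\alpha\}$.

\begin{theorem}\label{thm:main}
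Let $\cS$ be any $C_0$-semigroup on $H$ with unbounded generator.
\begin{itemize}
\item[(a)] The maximal risk of the SARCV is $O(n^{-\gamma})$, but not $o(n^{-\gamma})$. Moreover, $\cR_n\geq cn^{-1/2}$.
\item[(b)] $\cR_n=o(n^{-\gamma})$ if and only if $\rho(\omega)=o(\omega^{-\beta(\gamma)})$.
\item[(c)] For $\gamma<r<1/2$, we have $\cR_n=O(n^{-r})$ if and only if $\rho(\omega)=O(\omega^{-\beta(r)})$.
\end{itemize}
If the risks are restricted to constant deterministic volatilities, the same statements hold with $\alpha=1$ in \eqref{eq:beta}.
\end{theorem}

All lower bounds are proved at $t=1$, with deterministic volatilities of rank at most nine. They therefore also apply under the hypotheses of \cite{BSV2022} with $b_n\leq\D^{2\gamma}$, for any fixed $Q$ of rank at least nine.

The improved rates are attained by
\begin{equation}\label{eq:est}
\widehat V^{n,h}_t:=\Psi\,(SARCV_t^n),\qquad\Psi:=\frac{\D}{h}(I-\bT(h))\sum_{k=0}^\infty\bT(k\D),\qquad0<h\leq\D.
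\end{equation}
For $h=\D$ this is the SARCV. By \eqref{eq:swap} we have $\Psi\bJ_{\D}=\bJ_h$. The correction thus replaces the smoothing caused by one sampling interval with that of a fictitious shorter interval $h$.

\begin{theorem}\label{thm:upper}
Let $\gamma<r\leq1/2$ and suppose that $\rho(\omega)=O(\omega^{-\beta})$ for some $\beta$ with $\beta(r)\leq\beta\leq1$. For $h=\D^{r/\gamma}$, the maximal risk of $\widehat V^{n,h}$ is $O(n^{-r})$, unless $r=1/2$ and $\beta=1-\gamma$. In that case it is $O(n^{-1/2}\log n)$.
\end{theorem}

To solve for the rate, put
\[
r_*(\beta)=\min\Big\{\frac12,\ \kappa(\beta)\gamma,\ \max(\gamma,\alpha+\beta-1)\Big\},\qquad
\kappa(\beta)=\begin{cases}1,&0\leq\beta\leq\frac12,\\[2pt]\frac1{2-2\beta},&\frac12\leq\beta\leq\frac23,\\[2pt]\frac2{2-\beta},&\frac23\leq\beta\leq1.\end{cases}
\]

\begin{corollary}\label{cor:rate}
\begin{itemize}
\item[(a)] Let $A$ be unbounded and $\beta_*=\sup\{\beta\geq0:\rho(\omega)=O(\omega^{-\beta})\}$. Then $\sup\{r:\cR_n=O(n^{-r})\}=r_*(\beta_*)$.
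\item[(b)] If $\rho(\omega)\asymp\omega^{-\beta}$ as $\omega\to\infty$, with $0\leq\beta<1$, then $\cR_n\asymp n^{-r_*(\beta)}$ along all $n$, except that the upper bound carries a factor $\log n$ when $r_*(\beta)=1/2$ and $\beta=1-\gamma$.
\end{itemize}
\end{corollary}

\subsection{Extensions}

\begin{remark}\label{rem:drift}
The upper bounds persist if $\cS(t)Y_0+\int_0^t\cS(t-s)g_s\,ds$ is added to \eqref{eq:Y}, provided the predictable $H$-valued drift $g$ satisfies Assumptions \ref{as:mom} and \ref{as:space}.
\end{remark}

\begin{remark}\label{rem:op}
The correction is also useful without Assumption \ref{as:space}. Let Assumptions \ref{as:time} and \ref{as:mom} hold, and let $\rho(\omega)=O(\omega^{-\beta})$ with $1/2\leq\beta\leq1$ and $\alpha+\beta>1$. Then the risk of $\widehat V^{n,h}$ is at most
\[
C\big(b(h)^{1/2}+\D h^{\beta/2-1}+\D^{1/2}h^{\beta-1}\log(2/h)+\D^{\alpha+\beta-1}\big).
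\]
For an analytic semigroup and $b_n=O(\D^{2\gamma})$, the choice $h=\D^{2/(1+2\gamma)}$ gives the rate $\D^\alpha+\D^{2\gamma/(1+2\gamma)}$, where \cite{BSV2022} have $\D^\alpha+\D^\gamma$.
\end{remark}

Both remarks are verified at the end of Section \ref{sec:upper}.

\section{Applications}\label{sec:appl}

\subsection{Semigroups}

\subsubsection{Forward curves: the Heath--Jarrow--Morton--Musiela equation}
Let $H$ be the space of \cite{Filipovic2001}, with squared norm $f(0)^2+\int_0^\infty f'(x)^2e^{\vartheta x}dx$ for some $\vartheta>0$, and let $A=d/dx$ generate the left shifts. For $0\neq\varphi\in C_c^\infty(0,1)$, both $y(x)=e^{\ii\omega x}\varphi(x)$ and $(A-\ii\omega)y=e^{\ii\omega x}\varphi'(x)$ have norms of exact order $\omega$. Hence $\rho\asymp1$, and Corollary \ref{cor:rate}(b) gives
\[
\cR_n\asymp n^{-\gamma}.
\]
The proof of this lower bound uses only constant volatilities. The SARCV is therefore rate optimal here, and for $\gamma<1/2$ no estimator attains $n^{-1/2}$ uniformly.

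\subsubsection{Analytic semigroups}
For every analytic semigroup with unbounded generator, the optimal exponent is
\[
r_*(1)=\min\{1/2,\ 2\gamma,\ \max(\alpha,\gamma)\},
\]
and it is attained. Time regularity is of no help while $\alpha\leq\gamma$. Beyond that point it determines the rate, until the exponent has doubled or has reached $1/2$. For the Dirichlet Laplacian on $(0,1)$ we have $\cR_n\asymp n^{-r_*(1)}$ along all $n$, as shown in the proof of Corollary \ref{cor:rate}.

\subsubsection{Transport and dispersion with damping}
On $L^2(\R)$, the operator $A=\partial_x-(-\partial_x^2)^{\beta/2}$ with $0<\beta<1$ is normal and has spectrum $\{\ii\xi-|\xi|^\beta:\xi\in\R\}$. Thus $\rho(\omega)\asymp\omega^{-\beta}$, and every regime of Corollary \ref{cor:rate}(b) occurs. For $\beta\leq1/2$ the semigroup maps $L^2(\R)$ into smooth functions, and yet the SARCV is rate optimal. The linear Korteweg--de Vries--Burgers operator $\partial_x^2-\partial_x^3$ has $\beta=2/3$. For $\alpha=1$ and $\gamma<1/3$ its minimax rate is $n^{-3\gamma/2}$.

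\subsection{Stochastic volatility models}
The term $1+r-\alpha$ in \eqref{eq:beta} is caused by volatilities that oscillate in step with the sampling grid. It disappears for semimartingale models, although their paths are rough.

\begin{proposition}\label{prop:semi}
Replace Assumption \ref{as:time} by the condition that $\Sigma_t=\Sigma_0+\int_0^t\Theta_s\,ds+N_t$, where $\|\Theta_s\|_1\leq C$ and $N$ is an $L_{\HS}(H)$-valued martingale with $\|N_t-N_s\|_2\leq C|t-s|^{1/2}$. Then Theorem \ref{thm:upper} holds with $\alpha=1$ in \eqref{eq:beta}.
\end{proposition}

Subject to Assumptions \ref{as:mom} and \ref{as:space}, this covers a covariance $\Sigma$ with the Ornstein--Uhlenbeck dynamics of \cite{BRS2018}, with a bounded drift operator and a square-integrable L\'evy driver.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the upper bounds}\label{sec:upper}
Put $f_i(u)=e^{2wu}\Sigma_{t_i-u}$ for $u\in[0,\D]$, and let $\bar f_i$ be the average of $f_i$ over this interval. The adjusted increments and their brackets are
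\[
\xi_i=\int_{t_{i-1}}^{t_i}\cS(t_i-s)\sigma_s\,dW_s,\qquad\langle\langle\xi_i\rangle\rangle=\int_0^{\D}\bT(u)f_i(u)\,du.
\]
The variables $\zeta_i=\xi_i^{\otimes2}-\langle\langle\xi_i\rangle\rangle$ are martingale differences in $L_{\HS}(H)$, and $\|\zeta_i\|_2\leq C\D$ by \eqref{eq:BDG}. Assumptions \ref{as:mom} and \ref{as:space}, together with \eqref{eq:prod}, give
\begin{equation}\label{eq:fav}
\|(I-\cT(x))\sigma_s\|_4+\|(I-\bT(x))\Sigma_s\|_2\leq Cx^\gamma\qquad\text{for all }x>0.
\end{equation}
Bounding a maximum by an $\ell^2$-sum, we also have
\begin{equation}\label{eq:edge}
\EE\Big[\max_{i\leq n}\int_{t_{i-1}}^{t_i}\|\Sigma_s\|_{\HS}\,ds\Big]\leq\D^{1/2}.
\end{equation}
By \eqref{eq:fav}, $\|\langle\langle\xi_i\rangle\rangle-(V_{t_i}-V_{t_{i-1}})\|_1\leq C\D^{1+\gamma}$. With Doob's inequality and \eqref{eq:edge}, this recovers the known bound $O(n^{-\gamma})$ for the SARCV, for any semigroup.

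For the rest of this subsection, let the hypothesis of Lemma \ref{lem:smooth} hold. Since $\Psi\bJ_{\D}=\bJ_h$, the error $\widehat V^{n,h}_t-V_t$ is the sum of
\begin{gather*}
I_1(t)=\sum_{i=1}^{\ul}\Psi\zeta_i,\qquad I_2(t)=\sum_{i=1}^{\ul}\D\bJ_h\bar f_i-V_t,\\
I_3(t)=\sum_{i=1}^{\ul}\Psi\int_0^{\D}\bT(u)(f_i(u)-\bar f_i)\,du.
\end{gather*}
Write $I_k^*=\EE[\sup_t\|I_k(t)\|_{\HS}]$. From \eqref{eq:fav} we get $\|\D\bJ_h\bar f_i-(V_{t_i}-V_{t_{i-1}})\|_1\leq C\D(h^\gamma+\D)$, so that \eqref{eq:edge} yields
\begin{equation}\label{eq:I2}
I_2^*\leq C(h^\gamma+\D^{1/2}).
\end{equation}
The other two components require the following estimates.

\begin{lemma}\label{lem:interp}
For $h,u>0$, the operators $(I-\cT(h))\cT(u)$ and $(I-\bT(h))\bT(u)$ have norm at most $C\mu_h(u)$. Moreover,
\[
\|(I-\cT(h))\cT(u)\sigma_s\|_4\leq C\phi(u),\qquad\phi(u):=h^\gamma\mu_h(u)^{1-\gamma}.
\]
\end{lemma}

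\begin{proof}
The operator $P=(I-\cT(h))\cT(u)$ equals $-\int_u^{u+h}B\cT(s)\,ds$, so its norm is at most $\min\{2M,hd(u)\}$. The identity $(I-\bT(h))\bT(u)X=PX\cT(u)^*+\cT(u+h)XP^*$ gives the second bound.

If $hd(u)\geq1$, the last claim follows from \eqref{eq:fav}, and if $d(u)=0$, then $P=0$. Otherwise let $x=1/d(u)$ and $J=x^{-1}\int_0^x\cT(s)\,ds$. By \eqref{eq:fav}, $\|(I-J)\sigma_s\|_4\leq Cx^\gamma$ and $\|BJ\sigma_s\|_4\leq Cx^{\gamma-1}$. Splitting $\sigma_s$ accordingly, we get
\[
\|P\sigma_s\|_4\leq C\big(hd(u)x^\gamma+hx^{\gamma-1}\big)=2Ch^\gamma(hd(u))^{1-\gamma}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:I1}
$I_1^*\leq Ch^{\gamma-1}\big(\D\Gamma_{2-2\gamma}(h)^{1/2}+\D^{1/2}\Gamma_{1-\gamma}(h)\big)$.
\end{proposition}

\begin{proof}
Let $\phi_k=(\int_{k\D}^{(k+1)\D}\phi(u)^2du)^{1/2}$. By \eqref{eq:BDG} and Lemma \ref{lem:interp},
\begin{equation}\label{eq:xi}
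\|\cT(k\D)\xi_i\|_4\leq C\D^{1/2},\qquad\|(I-\cT(h))\cT(k\D)\xi_i\|_4\leq C\phi_k.
\end{equation}
Apply \eqref{eq:prod} to $\cT(k\D)\xi_i$ and, under the integral defining the bracket, to $\cT(k\D+u)\sigma_{t_i-u}$. The Cauchy--Schwarz inequality gives
\[
\|(I-\bT(h))\bT(k\D)\zeta_i\|_2\leq C\D^{1/2}\phi_k+C\int_{k\D}^{(k+1)\D}\phi(u)\,du\leq C\D^{1/2}\phi_k.
\]
We have $\phi_0\leq h^\gamma\Gamma_{2-2\gamma}(h)^{1/2}$. Since $\phi$ is non-increasing,
\[
\sum_{k\geq1}\D^{1/2}\phi_k\leq\sum_{k\geq1}\D\phi(k\D)\leq h^\gamma\Gamma_{1-\gamma}(h).
\]
Therefore $\|\Psi\zeta_i\|_2\leq C\D h^{\gamma-1}(\D^{1/2}\Gamma_{2-2\gamma}(h)^{1/2}+\Gamma_{1-\gamma}(h))$. The $\Psi\zeta_i$ are martingale differences, so $I_1^*\leq2\sqrt n\max_i\|\Psi\zeta_i\|_2$ by Doob's inequality.
\end{proof}

\begin{proposition}\label{prop:I3}
With $\ell_j=2^{-j}\D$, we have $I_3^*\leq C\sum_{j\geq1}\ell_j^\alpha\big(1+\Gamma_2(\ell_j)/\ell_j\big)$.
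\end{proposition}

\begin{proof}
Assumptions \ref{as:time} and \ref{as:mom} give $\|f_i(u)-f_i(u')\|_1\leq C|u-u'|^\alpha$. We expand $f_i$ in Haar functions. For $j\geq1$, $\ell=\ell_j$ and $0\leq q<2^{j-1}$, let $\chi_{jq}$ equal $1$ on $[2q\ell,(2q+1)\ell)$, $-1$ on $[(2q+1)\ell,(2q+2)\ell)$ and $0$ elsewhere. Then
\[
f_i-\bar f_i=\sum_{j\geq1}\sum_qc^i_{jq}\chi_{jq},\qquad c^i_{jq}=\frac1{2\ell}\int_{2q\ell}^{(2q+1)\ell}\big(f_i(u)-f_i(u+\ell)\big)\,du,
\]
where the series converges in $\|\cdot\|_1$, uniformly on $[0,\D)$. As $\|c^i_{jq}\|_1\leq C\ell_j^\alpha$,
\[
\theta_j:=\max_q\EE\Big[\max_{p\leq n}\Big\|\D\sum_{i=1}^pc^i_{jq}\Big\|_{\HS}\Big]\leq C\ell_j^\alpha.
\]
Next, $\int\chi_{jq}(u)\bT(u)\,du=\bT(2q\ell)(I-\bT(\ell))\int_0^\ell\bT(u)\,du$, and \eqref{eq:swap} gives
\[
\Psi\int\chi_{jq}(u)\bT(u)\,du=\D\bJ_h\sum_{k\geq0}\bT(k\D+2q\ell)(I-\bT(\ell))^2.
\]
As $k$ and $q$ vary, $k\D+2q\ell$ takes each value $2m\ell$, $m\geq0$, exactly once. The corresponding operator is the square of $(I-\bT(\ell))\bT(m\ell)$. By Lemma \ref{lem:interp} and the monotonicity of $\mu_\ell$, the norms of these operators sum to at most
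\[
C\Big(1+\sum_{m\geq1}\mu_\ell(m\ell)^2\Big)\leq C\big(1+\Gamma_2(\ell)/\ell\big).
\]
Since $\bJ_h$ has norm at most $M^2$, we conclude that
\begin{equation}\label{eq:I3}
I_3^*\leq C\sum_{j\geq1}\theta_j\big(1+\Gamma_2(\ell_j)/\ell_j\big),
\end{equation}
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Here $h^\gamma=\D^r$, $\beta>1/2$ and $\alpha+\beta-1\geq r$. By \eqref{eq:I2}, $I_2^*=O(\D^r)$. Proposition \ref{prop:I3} and Lemma \ref{lem:smooth} give $I_3^*=O(\D^{\alpha+\beta-1})=O(\D^r)$. Since $2-2\gamma>\beta$, Proposition \ref{prop:I1} and Lemma \ref{lem:smooth} give
\[
I_1^*\leq Ch^\gamma\big(\D h^{\beta/2-1}+\D^{1/2}h^{\beta-1}\big)+C\D^{1/2},
\]
with an additional factor $\log n$ in the last term if $\beta=1-\gamma$. Finally, $\D h^{\beta/2-1}\leq1$ because $\beta\geq2-2\gamma/r$, and $\D^{1/2}h^{\beta-1}\leq1$ because $\beta\geq1-\gamma/(2r)$.
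\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
In (c), the resolvent condition forces $\beta(r)\leq1$, and Theorem \ref{thm:upper} applies.

In (b), it forces $\beta:=\beta(\gamma)<1$, so that $\alpha>\gamma$. Fix $\varepsilon\in(0,1)$ and take $h=\varepsilon\D$. As $\rho(\omega)=o(\omega^{-1/2})$ and $1-\gamma>1/2$, Lemma \ref{lem:smooth} gives $\Gamma_{1-\gamma}(h)=o(\D^{1/2})$ and $\Gamma_{2-2\gamma}(h)\to0$. Hence $I_1^*=o(\D^\gamma)$. Also $\Gamma_2(\ell)=o(\ell^\beta)$, so that $I_3^*=O(\D^\alpha)+o(\D^{\alpha+\beta-1})=o(\D^\gamma)$. With \eqref{eq:I2} we obtain $\limsup_nn^\gamma\cR_n\leq C\varepsilon^\gamma$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Remarks \ref{rem:drift} and \ref{rem:op}]
The initial value cancels in the adjusted increments. The drift adds to $\xi_i$ a vector that satisfies \eqref{eq:xi} with an extra factor $\D^{1/2}$ in both bounds. The three additional tensor products therefore satisfy the bounds obtained for $\zeta_i$ and $\Psi\zeta_i$, multiplied by $\D^{1/2}$. Summing them over $i$ costs the factor $n\D^{1/2}=\sqrt n$, as Doob's inequality did.

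Without Assumption \ref{as:space}, Lemma \ref{lem:interp} and Proposition \ref{prop:I1} hold with $\gamma=0$, and Proposition \ref{prop:I3} is unchanged. By \eqref{eq:prod}, the bound \eqref{eq:I2} holds with $b(h)^{1/2}$ in place of $h^\gamma$. Lemma \ref{lem:smooth} then gives Remark \ref{rem:op}.
\end{proof}

\subsection{Proofs of the lower bounds}

\subsubsection{Wave packets}
A general generator need not have eigenvectors, so we work with the following substitute in the complexification of $H$.

\begin{definition}
Let $1\leq a\leq\omega$. A vector $z\in D(A^3)$ is an \emph{$(\omega,a)$-packet} with constant $L$ if $\|Az\|\geq\omega$ and the vectors $z_j:=a^{-j}(A-\ii\omega)^jz$ satisfy $\|z_j\|\leq L$ for $j=0,1,2,3$.
\end{definition}

\begin{lemma}\label{lem:packet}
There are constants $L,C_0\geq1$, depending only on the semigroup, such that an $(\omega,a)$-packet with constant $L$ exists
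\begin{itemize}
\item[(a)] whenever $C_0/\rho(\omega)\leq a\leq\omega$;
\item[(b)] for infinitely many $\omega=a\in2\pi\N$, if $A$ is unbounded.
\end{itemize}
\end{lemma}

The proof is in the Appendix. Each packet produces three lower bounds.

\begin{proposition}\label{prop:lower}
For each $L$ there are $c,\omega_0>0$ such that the following holds for all $n$. If an $(\omega,a)$-packet with constant $L$ and $\omega\geq\omega_0$ exists, then
\begin{equation}\label{eq:L1}
\cR_n\geq c\,\omega^{-\gamma}\min\Big\{1,\frac{\omega}{n\sqrt{n+a}}\Big\}.
\end{equation}
If in addition $\omega\in2\pi n\N$, then
\begin{align}
\cR_n&\geq c\,\omega^{-\gamma}\min\Big\{1,\frac{\omega}{a\sqrt{n+a}}\Big\},\label{eq:L2}\\
\cR_n&\geq c\min\{\omega^{-\gamma},\ \omega^{1-\alpha}/a\}.\label{eq:L3}
\end{align}
For every semigroup, $\cR_n\geq cn^{-1/2}$. All these bounds except \eqref{eq:L3} hold for constant deterministic volatilities.
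\end{proposition}

We perturb the correlation between a packet and a fixed smooth vector. These vectors need not span an invariant subspace, and exact observations might reveal an arbitrarily small component outside their span. We prevent this by also putting noise in the directions into which the semigroup moves them.

\begin{proof}
\emph{Step 1: Two perturbations with the same effect.}
Fix a real unit vector $v\in D(A^3)$ and put $v_l=A^lv$. For complex $x$ and real $y$, write $x\odot y=(\re x)\otimes y+y\otimes\re x$, so that $\|x\odot y\|_{\HS}\geq\sqrt2\|\re x\|\|y\|$. Replacing the packet $z$ by $\ii z$ if necessary, we may assume $\|\re Az\|\geq\omega/\sqrt2$. Define
\begin{align*}
G&=\omega^{-1}\big(Az\odot v_0+z\odot v_1\big),\\
\widetilde G_s&=\omega^{-1}\big((ae^{\ii\omega s}z_1)\odot v_0+(e^{\ii\omega s}z)\odot v_1\big).
\end{align*}
For large $\omega_0$ we have $\|G\|_{\HS}\geq1/2$. The function $F(u)=\cS(u)z\odot\cS(u)v$ has derivative $\omega\bS(u)G$, so
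\begin{equation}\label{eq:tele}
\int_0^{\D}\bS(u)G\,du=\frac{F(\D)-F(0)}{\omega}.
\end{equation}
Likewise, $(e^{-\ii\omega u}\cS(u)z)\odot\cS(u)v$ has derivative $\omega\bS(u)\widetilde G_{-u}$. If $\omega\in2\pi n\N$, this function agrees with $F$ at $0$ and $\D$, and $\widetilde G$ is $\D$-periodic. In that case, for all $i$,
\begin{equation}\label{eq:alias}
\int_0^{\D}\bS(u)G\,du=\int_0^{\D}\bS(u)\widetilde G_{t_i-u}\,du,\qquad\text{whereas}\qquad\int_0^1\widetilde G_s\,ds=0.
\end{equation}

\emph{Step 2: The volatilities.}
Let $\epsilon=\omega^{-\gamma}$. Let $E:\R^3\to H$ have columns $v_0,v_1,v_2$, and let $Z:\R^6\to H$ have columns $\epsilon\re z_j,\epsilon\im z_j$, $j=0,1,2$. For a $6\times3$ matrix $K$ with $\|K\|_{\op}\leq1/2$, define an operator on $\R^3\oplus\R^6\subset U$, extended by zero, through
\[
\sigma[K]=c_0\big(E+ZK,\ Z(I-KK^*)^{1/2}\big).
\]
With $\Sigma^0=EE^*+ZZ^*$, we find
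\[
\sigma[K]\sigma[K]^*=c_0^2\big(\Sigma^0+ZKE^*+EK^*Z^*\big).
\]
For $j,l\leq2$ we have $Az_j=\ii\omega z_j+az_{j+1}$, and hence, for $x\in[0,1]$,
\[
\epsilon\|(I-\cS(x))z_j\|\leq C\omega^{-\gamma}\min\{1,\omega x\}\leq Cx^\gamma,\qquad\|(I-\cS(x))v_l\|\leq Cx.
\]
So for a small $c_0>0$, depending only on $L$, $v$ and the semigroup, every $\sigma[K]$ satisfies Assumptions \ref{as:mom} and \ref{as:space}. Moreover,
\[
\|\sigma[K]-\sigma[K']\|_{\HS}\leq Cc_0\epsilon\|K-K'\|_{\op}.
\]

Both $\epsilon G$ and $\epsilon\widetilde G_s$ have the form $ZKE^*+EK^*Z^*$. For $\epsilon G$, the matrix $K^1$ has the non-zero entries $-1$, $a/\omega$ and $1/\omega$. For $\epsilon\widetilde G_s$, the matrix $K^2_s$ has the entries $\cos\omega s$ and $-\sin\omega s$, once multiplied by $a/\omega$ and once by $1/\omega$, and zeros elsewhere. Both matrices have norm at most $2$, and
\[
\|K_t^2-K_s^2\|_{\op}\leq C\frac a\omega\min\{1,\omega|t-s|\}\leq Ca\omega^{\alpha-1}|t-s|^\alpha.
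\]
For $0<\delta\leq1/4$, put
\[
\sigma^0=\sigma[0],\qquad\sigma^1=\sigma[\delta K^1],\qquad\sigma_s^2=\sigma[\delta K_s^2].
\]
The first two are constant. After decreasing $c_0$, the third satisfies Assumption \ref{as:time} whenever $\delta\epsilon\leq\omega^{1-\alpha}/a$.

\emph{Step 3: Proof of \eqref{eq:L3}.}
The observations and the adjusted increments $\xi_i$ determine each other. For deterministic volatility the $\xi_i$ are independent centred Gaussian vectors. By \eqref{eq:alias}, they have the same law under $\sigma^1$ and $\sigma^2$, while the two values of $V_1$ differ by $c_0^2\delta\epsilon G$. Hence $\cR_n\geq c_0^2\delta\epsilon/4$. Take $\delta=\frac14\min\{1,\omega^{1-\alpha}/(a\epsilon)\}$.

\emph{Step 4: A Cameron--Martin estimate.}
Under $\sigma^0$ and $\sigma^1$, the covariances of $\xi_i/c_0$ are $\Lambda$ and $\Lambda+\delta X$, where
\[
\Lambda=\int_0^{\D}\bS(u)\Sigma^0\,du,\qquad X=\epsilon\int_0^{\D}\bS(u)G\,du.
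\]
For real $g\in H$, put $\psi_j(u)=\epsilon e^{-\ii\omega u}\langle\cS(u)z_j,g\rangle$. Then $\psi_j'=a\psi_{j+1}$ and
\[
\langle\Lambda g,g\rangle=\sum_{j=0}^2\int_0^{\D}|\psi_j(u)|^2du+\sum_{l=0}^2\int_0^{\D}\langle\cS(u)v_l,g\rangle^2du.
\]
A function is bounded by its average plus its total variation. For $j\in\{0,1\}$ and $u\in[0,\D]$, this gives
\[
|\psi_j(u)|^2\leq n\int_0^{\D}|\psi_j|^2+2a\int_0^{\D}|\psi_j\psi_{j+1}|\leq(n+a)\langle\Lambda g,g\rangle.
\]
In the same way, $\langle\cS(u)v_l,g\rangle^2\leq(n+1)\langle\Lambda g,g\rangle$ for $l\in\{0,1\}$. By the Riesz representation theorem, for any complex $\tau$ of modulus one there are $p,p'\in H$ with
\[
\epsilon\re(\tau\cS(u)z_j)=\Lambda^{1/2}p,\quad\|p\|^2\leq n+a,\qquad\cS(u)v_l=\Lambda^{1/2}p',\quad\|p'\|^2\leq n+1.
\]

Let $\mathcal B(R)$ be the set of operators $\Lambda^{1/2}D\Lambda^{1/2}$ with $D=D^*$ and $\|D\|_{\HS}\leq R$. It is convex and weakly compact in $L_{\HS}(H)$, so it contains the average of any continuous function with values in it. We have shown that
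\[
\epsilon(\tau\cS(u)z_j)\odot\cS(u)v_l\in\mathcal B\big(2\sqrt{(n+1)(n+a)}\big),\qquad j,l\in\{0,1\}.
\]
Thus $X\in\mathcal B(R)$, with
\begin{equation}\label{eq:R}
R=C\frac{\sqrt{n(n+a)}}{\omega}\quad\text{by \eqref{eq:tele}},\qquad\text{or}\qquad R=Ca\D\frac{\sqrt{n(n+a)}}{\omega}\quad\text{by \eqref{eq:alias}},
\end{equation}
the second choice being available when $\omega\in2\pi n\N$.

\emph{Step 5: Two hypotheses.}
Write $X=\Lambda^{1/2}D\Lambda^{1/2}$, and let $(p_k)$ be an orthonormal eigenbasis of $D$ with eigenvalues $d_k$. Take $\delta=\min\{1/4,\,1/(2R\sqrt n)\}$, so that $|\delta d_k|\leq1/2$. The laws $N(0,\Lambda+\delta X)$ and $N(0,\Lambda)$ are the images of $\bigotimes_kN(0,1+\delta d_k)$ and $\bigotimes_kN(0,1)$ under $(x_k)\mapsto\sum_kx_k\Lambda^{1/2}p_k$. The Kullback--Leibler divergence between the two laws of the sample is therefore at most
\[
\frac n2\sum_k\big(\delta d_k-\log(1+\delta d_k)\big)\leq\frac n2\delta^2R^2\leq\frac18.
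\]
By Pinsker's inequality, their total variation distance is at most $1/4$. Under one of the two laws, any estimator thus misses $V_1$ by at least $\frac12c_0^2\delta\epsilon\|G\|_{\HS}$ with probability at least $3/8$; this is Le Cam's two-point argument \citep[Chapter 2]{Tsybakov2009}. The two choices in \eqref{eq:R} give \eqref{eq:L1} and \eqref{eq:L2}.

For the last bound, omit $Z$ and compare $c_0E$ with the operator obtained by multiplying its first column by $\sqrt{1+\delta}$. Now $X=\int_0^{\D}(\cS(u)v)^{\otimes2}du$, and Step 4 gives $X\in\mathcal B(\D(n+1))\subset\mathcal B(2)$. The same argument yields $\cR_n\geq cn^{-1/2}$.
\end{proof}

\subsubsection{Completion of the proof of Theorem \ref{thm:main}}
We first use the packets of Lemma \ref{lem:packet}(b), for which $a=\omega$.

For (a), consider $\sigma^0$ and $\sigma^1$ with $\delta=1/4$. By \eqref{eq:tele}, the two expectations of $SARCV_1^n$ differ in norm by at most $Cc_0^2\delta\epsilon n/\omega$, while the targets differ by at least $c_0^2\delta\epsilon/2$. For $n=\lfloor\omega/(4C)\rfloor$, one of the two biases is therefore at least $cn^{-\gamma}$. The other claims in (a) have already been proved.

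The same packets, used in \eqref{eq:L1} with $n=\lceil\sqrt\omega\,\rceil$ and in \eqref{eq:L3} with $n=\omega/(2\pi)$, give
\[
\limsup_{n\to\infty}n^{2\gamma}\cR_n>0,\qquad\limsup_{n\to\infty}n^{\max(\alpha,\gamma)}\cR_n>0.
\]
If $\beta(r)>1$ in (c), then $r>2\gamma$ or $r>\max(\alpha,\gamma)$, so both sides of the equivalence fail. If $\beta(\gamma)\geq1$ in (b), then $\alpha\leq\gamma$, and again both sides fail.

It remains to treat $\beta:=\beta(r)\leq1$ in (c), and $r=\gamma$, $\beta:=\beta(\gamma)<1$ in (b). Suppose that the resolvent condition fails. Then
\[
\rho(\nu)\geq N\nu^{-\beta}\qquad\text{along a sequence }\nu\to\infty,
\]
for some $N>0$ in (b), and for every $N$ in (c), where we take $N\geq10C_0$. Put $\lambda=\nu^\beta/N$ and $a=5C_0\lambda$. If $|\omega-\nu|\leq\pi\lambda$, then $1/\rho(\omega)\leq5\lambda$ by \eqref{eq:lip}. For large $\nu$ we also have $\lambda\geq1$ and $a\leq\nu/2\leq\omega\leq2\nu$. By Lemma \ref{lem:packet}(a), an $(\omega,a)$-packet exists for every such $\omega$. In the following cases $\nu$ is large, $n\to\infty$ with $\nu$, and the constants do not depend on $N$.

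\emph{Case 1: $r=\gamma$ and $\beta=1/2$.} Let $n$ be an integer nearest to $\nu/(2\pi)$, and let $\omega=2\pi n$. Then \eqref{eq:L2} gives $n^\gamma\cR_n\geq c\min\{1,N\}$.

\emph{Case 2: $r>\gamma$ and $\beta=1-\gamma/(2r)$.} Since $\beta\geq2-2\gamma/r$, we have $1/2<\beta\leq2/3$. Let $m=\lceil\lambda^2/\nu\rceil$, let $n$ be an integer nearest to $\nu/(2\pi m)$, and let $\omega=2\pi mn$. Then $|\omega-\nu|\leq\pi m\leq\pi\lambda$ and $n\asymp(\nu/\lambda)^2=N^2\nu^{\gamma/r}$. Also $a\leq Cn$, because $\lambda^3\leq\nu^2$. Now \eqref{eq:L2} gives $\cR_n\geq c\nu^{-\gamma}$, so that $n^r\cR_n\geq cN^{2r}$.

\emph{Case 3: $\beta=2-2\gamma/r>1-\gamma/(2r)$.} Here $r>\gamma$ and $\beta>2/3$. Let $\omega=\nu$ and $n=\lceil\nu/\sqrt\lambda\,\rceil$, so that $N^{1/2}\nu^{\gamma/r}\leq n\leq\lambda$. Then \eqref{eq:L1} gives $\cR_n\geq c\nu^{-\gamma}$, so that $n^r\cR_n\geq cN^{r/2}$.

\emph{Case 4: $\beta=1+r-\alpha$.} With $n$ and $\omega$ as in Case 1, \eqref{eq:L3} gives $n^r\cR_n\geq c\min\{\nu^{r-\gamma},N\}$.

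These cases are exhaustive. They yield $\limsup_nn^\gamma\cR_n>0$ in (b) and, since $N$ is arbitrary, $\limsup_nn^r\cR_n=\infty$ in (c). When $\alpha=1$ the bound \eqref{eq:L3} is never needed, which proves the statement on constant volatilities. \qed

\subsubsection{Proof of Corollary \ref{cor:rate}}
The function $\beta(\cdot)$ is strictly increasing. For $\gamma<r\leq1/2$ and $\beta\in[0,1]$, the inequality $\beta(r)\leq\beta$ is equivalent to $r\leq r_*(\beta)$. Hence (a) follows from Theorem \ref{thm:main}. The upper bound in (b) is attained by the SARCV if $r_*(\beta)=\gamma$, and follows from Theorem \ref{thm:upper} otherwise.

Under the hypothesis of (b), Lemma \ref{lem:packet}(a) provides packets with $a\asymp\omega^\beta$ for all large $\omega$. Let $\kappa=\kappa(\beta)$ and $\omega=2\pi n\lceil n^{\kappa-1}\rceil\asymp n^\kappa$. If $\beta\leq2/3$, then $a\leq Cn$ and $\omega/a\geq c\sqrt n$, and we use \eqref{eq:L2}. If $\beta\geq2/3$, then $n\leq Ca$ and $\omega/\sqrt a\asymp n$, and we use \eqref{eq:L1}. In both cases $\cR_n\geq cn^{-\kappa\gamma}$. The choice $\omega=2\pi n$ in \eqref{eq:L3} gives $\cR_n\geq cn^{-\max(\gamma,\alpha+\beta-1)}$. Together with $\cR_n\geq cn^{-1/2}$, this proves (b).

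For large $\omega$, the Dirichlet Laplacian on $(0,1)$ has an eigenvalue in $[-4\omega,-\omega]$. A corresponding unit eigenvector is an $(\omega,\omega)$-packet with $L=125$, so the argument applies to it with $\beta=1$. \qed

\subsection{Proof of Proposition \ref{prop:semi}}
Assumption \ref{as:time} was only used in Proposition \ref{prop:I3}. The functions $f_i$ are still continuous in $\|\cdot\|_1$, so \eqref{eq:I3} holds. Up to a term of order $\ell$ in $\|\cdot\|_1$, the difference $f_i(u)-f_i(u+\ell)$ equals $e^{2wu}(N_{t_i-u}-N_{t_i-u-\ell})$. Thus $c^i_{jq}$ is the sum of a term of order $\ell_j$ in $\|\cdot\|_1$ and a martingale difference in $i$ of order $\ell_j^{1/2}$ in $\|\cdot\|_2$. Doob's inequality gives
\[
\theta_j\leq C\D\big(n\ell_j+\sqrt{n\ell_j}\big)\leq C\sqrt{\D\ell_j}.
\]
Since $\beta>1/2$, we obtain $I_3^*\leq C\D^{1/2}\sum_j\ell_j^{\beta-1/2}\leq C\D^\beta\leq C\D^r$. \qed

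\section{Discussion and outlook}\label{sec:disc}

The three terms in \eqref{eq:beta} correspond to three ways in which sampling hides covariance. A component that completes a whole number of rotations between two observations is averaged out, and only its damping keeps it visible. This gives the first term and the threshold $\beta=1/2$. A component that decays much faster than the sampling interval carries little of the noise injected into it, which gives the second term. Finally, a volatility that oscillates with the grid can imitate a constant one exactly, which gives the third.

The results have the following limits. The lower bounds are minimax statements for equidistant sampling, and the unfavourable volatilities depend on $n$. For a general semigroup they hold along a subsequence, and Corollary \ref{cor:rate}(b) gives all $n$ when the resolvent decays regularly. We have not decided whether a logarithmic factor is needed at $r=1/2$, $\beta=1-\gamma$, nor tried to reduce the number nine. If the noise is infinite-dimensional and only the operator-norm quantity $b_n$ is controlled, our lower bounds and Remark \ref{rem:op} apply, but they need not match.

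The estimator \eqref{eq:est} uses components of the observations that the semigroup changes on the time scale $h$, which is much shorter than $\D$. It would be useful to know how much of the gain survives spatial discretisation, and to establish a central limit theorem in the range where the correction restores the rate $n^{-1/2}$.

\appendix

\section{Proofs of some technical results}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We use Plancherel's theorem, as do \cite{BT2010} and \cite{Wakaiki2024}. Fix $\eta>\limsup_{\omega\to\infty}\omega^\beta\rho(\omega)$. For small $u>0$, put $\omega_u=(\eta/u)^{1/\beta}$ and $R_\omega=(u^{-1}+\ii\omega-B)^{-1}$. Then $\|R_\omega\|_{\op}\leq Mu$, and the resolvent identity gives $\|R_\omega\|_{\op}\leq(1+M)\rho(\omega)$. We use the first bound for $|\omega|\leq\omega_u$, and the second, with $2\beta\geq1$, for $|\omega|>\omega_u$. This gives $|\omega|\|R_\omega\|_{\op}^2\leq(1+M)^2u^2\omega_u$. Since $BR_\omega^2=(u^{-1}+\ii\omega)R_\omega^2-R_\omega$,
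\[
\sup_{\omega\in\R}\|BR_\omega^2\|_{\op}\leq Cu^2(\omega_u+u^{-1}),
\]
with $C$ depending only on $M$.

For $y\in D(B)$, the functions $e^{-s/u}\cT(s)y$ and $s^2e^{-s/u}B\cT(s)y$ on $s>0$ have the Fourier transforms $R_\omega y$ and $2BR_\omega^2R_\omega y$. Therefore
\[
\int_0^us^4e^{-2s/u}\|B\cT(s)y\|^2ds\leq Cu^5(\omega_u+u^{-1})^2\|y\|^2.
\]
For $s\leq u\leq u'$ we have $\|B\cT(u')y\|\leq M\|B\cT(s)y\|$, so the left-hand side is at least $cu^5\|B\cT(u')y\|^2$. As $B$ is closed and densely defined, $\cT(u')H\subset D(B)$ and
\[
d(u)\leq C\big((\eta/u)^{1/\beta}+u^{-1}\big)\qquad\text{for all small }u,
\]
still with $C$ depending only on $M$. Together with $d(u+s)\leq Me^{-s}d(u)$, this gives $d(u)\leq Cu^{-1/\beta}$ for $u>0$ and $d(u)\leq Ce^{-u}$ for $u\geq1$. The bounds on $\Gamma_p$ follow by splitting the integral at $h^\beta$ and at $1$.

If $\rho(\omega)=o(\omega^{-\beta})$, then $\beta<1$ and $\eta>0$ is arbitrary, so $d(u)=o(u^{-1/\beta})$ as $u\downarrow0$. For $p>\beta$, dominated convergence gives
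\[
h^{-\beta}\Gamma_p(h)=\int_0^\infty\min\{1,h\,d(h^\beta s)\}^p\,ds\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:packet}]
(a) Take $C_0\geq Mw$, so that $a\geq w$. The operator $P=a(a+\ii\omega-A)^{-1}$ satisfies
\[
\|P\|_{\op}\leq\frac{Ma}{a-w+1}\leq Mw,\qquad(A-\ii\omega)P=a(P-I).
\]
Choose a unit vector $y\in D(A)$ with $\|(w+\ii\omega-A)y\|\leq2/\rho(\omega)$. Then $\|(A-\ii\omega)y\|\leq(2+Mw)/\rho(\omega)$, and so $\|(P-I)y\|\leq Mw(2+Mw)/C_0$. Let $z=2P^3y$. The vectors $z_j=2(P-I)^jP^{3-j}y$ are bounded in terms of $M$ and $w$. For large $C_0$ we have $\|z-2y\|\leq1/2$ and $\|z_1\|\leq1/2$. Hence $\|Az\|=\|\ii\omega z+az_1\|\geq\frac32\omega-\frac12a\geq\omega$.

(b) The argument is of the type used for zero-one laws for semigroups. For $\lambda\geq w$, let $P_\lambda=\lambda(\lambda-A)^{-1}$ and $E_\lambda=P_\lambda^3$. These operators commute, are uniformly bounded and norm continuous in $\lambda$, and converge strongly to $I$. We claim that $\|AE_\lambda\|_{\op}/\lambda$ does not tend to zero as $\lambda\to\infty$.

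Suppose that it does. Since
\[
E_\lambda-E_\lambda^2=-\lambda^{-1}(P_\lambda+P_\lambda^2+P_\lambda^3)AE_\lambda,
\]
for any $\varepsilon>0$ there is a $\lambda_0$ with $\|E_\lambda-E_\lambda^2\|_{\op}\leq\varepsilon$ for all $\lambda\geq\lambda_0$. Put $D=I-E_{\lambda_0}$ and $X_\lambda=E_\lambda D$. Then $\|X_{\lambda_0}\|_{\op}\leq\varepsilon$ and
\[
X_\lambda-X_\lambda^2=(E_\lambda-E_\lambda^2)D+E_\lambda^2(E_{\lambda_0}-E_{\lambda_0}^2).
\]
Thus $\|X_\lambda\|_{\op}\leq\|X_\lambda\|_{\op}^2+C\varepsilon$. For small $\varepsilon$ this excludes the value $\|X_\lambda\|_{\op}=1/2$, and by continuity $\|X_\lambda\|_{\op}<1/2$ for all $\lambda\geq\lambda_0$. Letting $\lambda\to\infty$ gives $\|I-E_{\lambda_0}\|_{\op}\leq1/2$. Then $E_{\lambda_0}$ is onto, so $D(A)=H$ and $A$ is bounded, a contradiction.

Hence there is a $c>0$ such that, for arbitrarily large $\lambda$, some unit vector $y$ satisfies $\|AE_\lambda y\|\geq c\lambda$. Also $\|A^jE_\lambda y\|\leq C\lambda^j$ for $j\leq3$. For $\omega\in2\pi\N\cap[\lambda,2\lambda]$, the vector $z=(2/c)E_\lambda y$ is an $(\omega,\omega)$-packet with a constant independent of $\lambda$.
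\end{proof}

\end{document}
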